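# A Sharp Threshold for Estimating the Interaction Parameter of the Three-Level Diffusion Non-Additive Model with a Scalar Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diffusion Non-Additive (DNA) model links the fidelity levels of a simulator through a Gaussian process with a nonseparable kernel. One parameter of this kernel, $\beta$, is read as the strength of interaction between the input and the tuning parameter. We study how accurately $\beta$ can be learned from $n$ noiseless runs drawn from the model itself. We take squared exponential kernels, a scalar input on a bounded interval and three levels, with all other hyperparameters known. There is an explicit critical value $\beta_c$ such that: (i) above $\beta_c$, no estimator and no design, even a sequential one, has minimax error of smaller order than $(\log n)^{-3/4}$; (ii) this rate is attained up to a power of $\log\log n$; and (iii) below $\beta_c$, a polynomial rate is attained. The logarithmic regime is nonempty when the first level has a sufficiently longer lengthscale than the link between levels. With four or more levels and unknown temporal hyperparameters, we prove above $\beta_c$ a lower bound of order $\{(\log n)^{3/2}+n'\}^{-1/2}$, where $n'$ counts the runs at levels five and higher.

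*Keywords*: Multi-Fidelity Emulation, Gaussian Process, Nonseparable Covariance, Fixed-Domain Asymptotics, Minimax Lower Bound

## 1 Introduction

Many simulators have a tuning parameter, such as a mesh size, that trades accuracy against cost. A multi-fidelity emulator combines runs at several values of this parameter. To do so, it must learn from the runs how the levels depend on one another.

This dependence is linear in the models of Kennedy and O'Hagan (2000) and Tuo et al. (2014). Sung et al. (2024) and Oates et al. (2025) give error guarantees for related linear methods. Perdikaris et al. (2017) and Heo and Sung (2025) allow nonlinear dependence by feeding each level's output into the next. The DNA model of Heo et al. (2025) places all of these links in one Gaussian process (GP) with the nonseparable kernel of Gneiting (2002).

A stated advantage of that kernel is interpretability. Heo et al. estimate its parameter $\beta\in[0,1]$ by maximum likelihood and draw conclusions about the simulator from the result, for example from $\hat\beta\approx1$ for a heat equation. Their theory concerns prediction. It leaves open what accuracy this estimate, or any improvement of it, can have.

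The question belongs to fixed-domain asymptotics (Stein, 1999). For Matérn processes, some parameters have root-$n$ estimators (Ying, 1991), while others have no consistent estimator (Zhang, 2004). An analytic process is determined everywhere by its values on a small open set, so far more is identifiable (Qaqish and Li, 2025). Loh and Lam (2000) and Xu and Stein (2017) study likelihood estimation for the squared exponential kernel; see Karvonen and Oates (2026) for a critique of this kernel. These results concern a single directly observed field. In the DNA model, $\beta$ enters only the cross-covariances between fields, and each field is observed only on the graph of the preceding level. We know of no earlier rate or lower bound in this setting.

In this paper, we study the three-level model with a scalar input, squared exponential kernels and exact data, with $\beta$ as the only unknown. We find an explicit threshold $\beta_c$. Below it, accuracy $\epsilon$ requires only polynomially many runs. Above it, the number of runs needed is
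$$\exp\{\epsilon^{-4/3+o(1)}\}.$$
A strong interaction is therefore consistently estimable, but exponentially harder to measure than a weak one.

The proofs use complex analysis. For the lower bound we borrow the singular weights of Berndtsson and Ortega-Cerdà (1995), together with extension from a complex curve as used by Ortega-Cerdà et al. (2006). For the upper bounds we use classical continuation along strips and chains of discs; see Trefethen (2020).

Section 2 describes the model and the threshold. Section 3 shows how far the data determine the process outside the input space. Section 4 gives the error bounds and the cost complexity. Section 5 treats additional levels, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 DNA Model and Its Interaction Parameter

### 2.1 Problem Setup

Let $\Omega\subset\mathbb R$ be a compact interval and let $t_1>\dots>t_L>0$. The DNA model is
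$$f_1(x)=W_1(x),\qquad f_l(x)=W_l(x,f_{l-1}(x)),\quad l=2,\dots,L,$$
where $W_l=W(t_l,\cdot,\cdot)$. The GP $W_1$ has mean $\alpha_1$ and covariance $\tau_1^2\exp\{-(x-x')^2/\theta_1\}$. The GP $W$ is independent of $W_1$, has mean $\alpha$, and satisfies
$$\operatorname{Cov}\{W_l(x,y),W_k(x',y')\}=\tau^2\psi_{lk}^{-(\beta+\delta)}\exp\Big(-\psi_{lk}^{-\beta}\Big[\frac{(x-x')^2}{\theta_x}+\frac{(y-y')^2}{\theta_y}\Big]\Big).\tag{1}$$
Here $\psi_{lk}=1+(t_l-t_k)^2/\theta_t$ and $\delta>0$. This is the main kernel of Heo et al. (2025) with $d=1$.

A *run* returns one value $f_l(x)$ with $x\in\Omega$. A *design* may choose each pair $(l,x)$ using earlier outputs and independent randomness. It need not be nested.

**Assumption 1** (Correct model). The simulator is drawn from the model above, and its outputs are observed exactly.

**Assumption 2** (Three levels). $L=3$, and every hyperparameter other than $\beta$ is known.

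### 2.2 Critical Value

Rescale the input and all outputs so that $\theta_x=\theta_y=2$. Then $f_1$ has covariance $\tau_1^2e^{-\rho(x-x')^2/2}$, where $\rho=\theta_x/\theta_1$. The fields $W_2,\dots,W_L$ have spectral density matrix $\tau^2(2\pi)^{-1}e^{-|\omega|^2/2}\mathbf R(\omega)$ on $\mathbb R^2$, where
$$\mathbf R_{lk}(\omega)=\psi_{lk}^{-\delta}e^{-\kappa_{lk}|\omega|^2/2},\qquad \kappa_{lk}=\psi_{lk}^\beta-1.\tag{2}$$
Thus $\beta$ controls how quickly the levels decorrelate at high frequencies.

Write $\psi=\psi_{23}$ and $\kappa=\kappa_{23}$. If $\theta_1>\theta_x$, define
$$\kappa_c=\frac{\rho}{4(1-\rho)}=\frac{\theta_x}{4(\theta_1-\theta_x)},\qquad \beta_c=\frac{\log(1+\kappa_c)}{\log\{1+(t_2-t_3)^2/\theta_t\}}.\tag{3}$$
Otherwise set $\kappa_c=\beta_c=\infty$. Then $\beta>\beta_c$ exactly when $\kappa>\kappa_c$. For example, $\theta_1=2\theta_x$ and $\theta_t=(t_2-t_3)^2$ give $\beta_c=\log_2(5/4)\approx0.32$.

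Throughout, $n$ is large and
$$\Lambda=\log n,\qquad\lambda=\log\log n,\qquad\langle z\rangle=(1+|z|^2)^{1/2}.$$
Positive constants $c,C$ may change from line to line. They depend on $\Omega$, the fixed hyperparameters and the parameter range, but not on $n$ or the design. "With high probability" means with probability tending to one, uniformly over that range and over designs.

## 3 Reconstruction beyond the Input Space

The sample paths are analytic, so runs in $\Omega$ carry information about distant points. The amount depends on the growth of the paths in complex directions.

**Lemma 1.** *Under Assumption 1, each $W_l$ extends to an entire function. There are random variables $A_l$, each determined by $W_l$ and satisfying $\mathbb EA_l^2\le C$, such that*
$$|f_1(x)|\le A_1\langle x\rangle^3e^{\rho(\operatorname{Im}x)^2},\qquad |W_l(z)|\le A_l\langle z\rangle^3e^{|\operatorname{Im}z|^2}\quad(l\ge2)\tag{4}$$
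*on $\mathbb C$ and $\mathbb C^2$. With high probability, also $|f_1(x)|\le\lambda e^{\rho(\operatorname{Im}x)^2}$ for all $|x|\le2\Lambda$.*

Suppose that levels 1, 2 and 3 are all run at $n$ distinct inputs $x_1,\dots,x_n$. Choose entire functions $(\tilde f_1,\tilde W_2,\tilde W_3)$ that satisfy (4) with $A_l=\Lambda$ and reproduce the data:
$$\tilde f_1(x_i)=f_1(x_i),\qquad \tilde W_l(x_i,f_{l-1}(x_i))=f_l(x_i),\quad l=2,3.$$
The true triple qualifies with high probability. If no triple qualifies, use zeros. The class is compact by Montel's theorem, so the choice can be made measurably. Put $\tilde f_2(x)=\tilde W_2(x,\tilde f_1(x))$.

**Lemma 2.** *There is $c_1>0$ such that, with high probability, $|\tilde f_l(x)-f_l(x)|\le e^{-\sqrt n}$ for $l=1,2$ whenever $|\operatorname{Re}x|\le c_1\Lambda^{3/2}$ and $|\operatorname{Im}x|\le c_1\Lambda^{1/2}$.*

The function $f_3$ grows too quickly for the same argument to reach this far. We use instead the identity $f_3(\zeta)=W_3(\zeta,y)$, which holds at every complex solution of $f_2(\zeta)=y$. About $\Lambda^3$ such solutions can be reached by continuing along the curves on which $f_1$ is real. They determine $W_3$ away from the graph on which it was sampled.

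**Lemma 3.** *Let $X=\lfloor\Lambda^{3/2}\lambda^{-11}\rfloor$. With high probability,*
$$|\tilde W_3(x,y)-W_3(x,y)|\le e^{-\Lambda^2}$$
*for all real $|x|\le X$ and all integers $|y|\le n^{1/9000}$.*

## 4 Estimation Error Bounds and Cost Complexity

### 4.1 Lower Bound

Let $\mathcal N$ be the reproducing kernel Hilbert space of $e^{-|z-z'|^2/2}$ on $\mathbb R^2$. For a finite set $\mathcal Z\subset\mathbb R^2$ with kernel matrix $\mathbf K$, put
$$\|F\|_{\mathcal Z}^2=F(\mathcal Z)^T\mathbf K^{-1}F(\mathcal Z)=\min\{\|G\|_{\mathcal N}^2:G=F\text{ on }\mathcal Z\}.$$
By (2), a change in $\beta$ acts like a shift by a smoother random field. The following lemma bounds how visible such a shift is. For $\nu>0$, let $\Xi_\nu$ be a centered stationary Gaussian field, independent of $f_1$, with spectral density proportional to $e^{-(1/2+\nu)|\omega|^2}$.

**Lemma 4.** *(a) Suppose $\nu>\kappa_c$. There are events $E_n$ determined by $f_1$, with $\mathbb P(E_n)\to1$, such that*
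$$\mathbb E\Big[1_{E_n}\sup_{\mathcal Z}\|\Xi_\nu\|_{\mathcal Z}^2\Big]\le C\Lambda^{3/2}.$$
*The supremum is over sets of at most $n$ points on the graph $\{(x,f_1(x)):x\in\Omega\}$.*

*(b) For any fixed $\nu>0$ and all $r\ge1$, we have $\mathbb E\sup_{\mathcal Z}\|\Xi_\nu\|_{\mathcal Z}^2\le Cr^2$. The supremum is over sets of at most $r^2$ points in the disc $|z|\le r$.*

Since the supremum is inside the expectation, the resulting bound covers sequential designs.

**Theorem 1.** *Under Assumptions 1 and 2, let $I\subset(\beta_c,1]$ be a compact interval of positive length. For large $n$, every design with at most $n$ runs and every estimator $\hat\beta$ satisfy*
$$\sup_{\beta\in I}\mathbb P_\beta\big\{|\hat\beta-\beta|\ge c(\log n)^{-3/4}\big\}\ge\tfrac13.$$

### 4.2 Upper Bounds

The next two theorems show that the exponent $3/4$ and the threshold $\beta_c$ are both sharp. In each, all three levels are run at $n$ distinct inputs, which may be placed anywhere in $\Omega$.

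**Theorem 2.** *Under Assumptions 1 and 2, there is an estimator such that, with high probability uniformly over $\beta\in[0,1]$,*
$$|\hat\beta-\beta|\le(\log n)^{-3/4}(\log\log n)^6.$$

**Theorem 3.** *Under Assumptions 1 and 2, let $\bar\beta\in[0,1]$ satisfy $\bar\beta<\beta_c$. There are $c>0$ and an estimator such that $|\hat\beta-\beta|\le n^{-c}$ with high probability, uniformly over $\beta\in[0,\bar\beta]$.*

The threshold has an informal explanation. At height $y$, the complex graph of $f_1$ reveals the component of $W_2(\cdot,y)$ with frequency $\omega$ as long as $|y|\lesssim e^{\kappa_c\omega^2}$. By (2), each such component carries information of order $e^{-\kappa\omega^2}$ about $\beta$. The total at frequency $\omega$ is about $e^{(\kappa_c-\kappa)\omega^2}$.

Below the threshold, frequencies of order $\sqrt{\log n}$ therefore supply a power of $n$. Above it, the information per unit length in $x$ is bounded, and the runs reach a length of only $(\log n)^{3/2}$.

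### 4.3 Cost Complexity

Give each level a fixed positive cost per run. Let $C_{\rm total}(\epsilon,I)$ be the least budget with which some design and estimator achieve $\sup_{\beta\in I}\mathbb P_\beta(|\hat\beta-\beta|\ge\epsilon)\le1/4$. Solving the bounds of Theorems 1–3 for $n$ gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, let $I\subset[0,1]$ be a compact interval of positive length, and let $\epsilon$ be small. If $\max I<\beta_c$, then $C_{\rm total}(\epsilon,I)\le\epsilon^{-C}$. If $\min I>\beta_c$, then*
$$c\,\epsilon^{-4/3}\le\log C_{\rm total}(\epsilon,I)\le C\epsilon^{-4/3}\log^8(1/\epsilon).$$

## 5 DNA Model with More Fidelity Levels

Heo et al. (2025) estimate $\delta$ and $\theta_t$ together with $\beta$. With three levels, the law of the data depends on these parameters only through $\beta\log\psi$ and $\delta\log\psi$. Separating them therefore requires at least four levels. The lower bound extends to this case.

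**Theorem 4.** *Under Assumption 1, let $L\ge4$. Fix hyperparameters with $\beta_c<\beta<1$, and let $U$ be a neighborhood of $(\beta,\delta,\theta_t)$. For large $n$, consider any design with at most $n$ runs, of which at most $n'$ are at levels five and higher. Every estimator satisfies*
$$\sup_{(\beta,\delta,\theta_t)\in U}\mathbb P\Big\{|\hat\beta-\beta|\ge c\big[(\log n)^{3/2}+n'\big]^{-1/2}\Big\}\ge\tfrac13.$$

In this regime, accuracy $\epsilon$ requires either exponentially many runs or order $\epsilon^{-2}$ runs beyond the four cheapest levels. For $L=4$, only the first option is available.

## 6 Conclusion and Discussion

For three levels and a scalar input, we have located the boundary between polynomial and exponential cost for estimating $\beta$, and found the rate on the exponential side up to a power of $\log\log n$. The lower bounds apply to maximum likelihood and to Bayesian estimators. They remain valid if the outputs are rounded or contaminated by independent noise.

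The results have several limits. They are asymptotic and concern data drawn from the model, so they do not assess the particular estimates reported by Heo et al. (2025). Our estimators need extremely precise data and serve only to prove sharpness. We do not show that maximum likelihood attains their rates. Theorem 4 gives only a root-$n$ bound when a fixed fraction of the runs is at levels five and higher, and we have no matching upper bound for it. The case $\beta=\beta_c$, the best exponent in Theorem 3 and inputs of dimension $d\ge2$ remain open.

---

# Supplementary Materials

Fix $w\ge1$ with $\Omega\subset[-w,w]$. We write $B(p,r)$ for the closed complex disc with center $p$ and radius $r$.

## S1 Proofs in Section 3

### S1.1 Proof of Lemma 1

A centered field with covariance $e^{-|z-z'|^2/2}$ can be written as
$$Z(z)=e^{-z\cdot z/2}\sum_k\xi_kz^k/\sqrt{k!},$$
with multi-indices $k$ and independent standard normal $\xi_k$. It is entire, with $\mathbb E|Z(z)|^2=e^{2|\operatorname{Im}z|^2}$ and $\mathbb EZ(z)^2=1$.

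For entire $F$ and fixed $\varrho>0$, the mean value inequality for $F(\zeta)\exp\{2i\varrho\operatorname{Im}z\cdot(\zeta-z)\}$ gives
$$|F(z)|^2e^{-2\varrho|\operatorname{Im}z|^2}\le C\int_{|\zeta-z|\le1}|F(\zeta)|^2e^{-2\varrho|\operatorname{Im}\zeta|^2}.\tag{S1}$$
Hence (4) holds with $A_l^2=C\int|W_l|^2e^{-2\varrho|\operatorname{Im}\zeta|^2}\langle\zeta\rangle^{-6}$, where $\varrho=\rho$ for $l=1$ and $\varrho=1$ otherwise. These integrals have finite means.

By (S1), the supremum of $|f_1|^2e^{-2\rho(\operatorname{Im}x)^2}$ on a unit disc is at most $C$ times its average on the doubled disc. By Jensen's inequality, that average has a uniformly bounded exponential moment. The supremum therefore exceeds $\lambda^2$ with probability at most $Ce^{-c\lambda^2}$. A union bound over $O(\Lambda^2)$ discs finishes the proof. ∎

We also record a small-ball bound. If $Z$ is a centered complex Gaussian variable, each of its real projections has variance at least $(\mathbb E|Z|^2-|\mathbb EZ^2|)/2$. Put $s=\operatorname{Im}x$. For $f_1(x)-\alpha_1$, these two moments are $\tau_1^2e^{2\rho s^2}$ and $\tau_1^2$. For $f_1'(x)$, they are $\tau_1^2(\rho+4\rho^2s^2)e^{2\rho s^2}$ and $\tau_1^2\rho$. Bounding the planar densities gives
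$$\mathbb P\{|f_1^{(j)}(x)-y|\le r\}\le Cr^2e^{-2\rho s^2},\qquad |s|\ge1,\ y\in\mathbb C,\ j=0,1.\tag{S2}$$

### S1.2 Proof of Lemma 2

Work on the event that $A_l\le\Lambda$ for $l=1,2,3$. Let $H=\sqrt{\Lambda/(16\rho)}$, and consider the rectangle $|\operatorname{Re}x|\le\Lambda^2$, $|\operatorname{Im}x|\le H$. There (4) gives $|f_1|,|\tilde f_1|\le n^{1/10}$, and then $|f_2|,|\tilde f_2|\le e^{n^{1/4}}$.

Each difference $\tilde f_l-f_l$ vanishes at the $x_i$. Put
$$P(x)=\prod_{i=1}^n\tanh\frac{\pi(x-x_i)}{4H},\qquad\text{and recall that}\qquad |\tanh(a+ib)|^2=\frac{\cosh2a-\cos2b}{\cosh2a+\cos2b}.$$
We have $|P|=1$ on the horizontal sides and $|P|\ge1/2$ on the vertical sides. The maximum principle gives $|\tilde f_l-f_l|\le4e^{n^{1/4}}|P|$ in the rectangle.

If $|\operatorname{Im}x|\le H/2$ and $|\operatorname{Re}x|+w\le H\Lambda/(2\pi)$, each factor of $|P|^2$ is at most $1-cn^{-1/4}$. Hence $|P|\le e^{-cn^{3/4}}$ there, which proves the lemma. ∎

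### S1.3 Proof of Lemma 3

Work on the high-probability events of Lemma 1, with $A_l\le\Lambda$. Write $g=f_1$, and define
$$D=\Lambda/\lambda,\qquad\eta=\lambda^4/\Lambda,\qquad a=\sqrt\Lambda/30,\qquad\sigma=e^{\rho h^2}=\Lambda^{3/2}\lambda^{-7}.$$
The last relation defines $h>0$, and $h\asymp\sqrt\lambda$. Cauchy's estimates on discs of radius $1/h$ give
$$|g'|\le\lambda^2\sigma,\qquad|g''|\le\lambda^3\sigma\qquad\text{for }|x|\le\Lambda,\ |\operatorname{Im}x|\le h.\tag{S3}$$

**Step 1: many short paths on which $g$ is real.** Consider the box $|\operatorname{Re}x|\le2D$, $0<\operatorname{Im}x\le h$. Draw in it the grid lines $\operatorname{Re}x\in\eta\mathbb Z$ and $\operatorname{Im}x\in\eta\mathbb Z$. Cover these lines by $O(Dh/\eta)\le\Lambda^2$ unit segments, each with an endpoint $x_0$ of height at least $\eta$.

Since $\operatorname{Var}\operatorname{Im}g(x_0)\ge c\eta^2$, with high probability $|\operatorname{Im}g(x_0)|\ge\Lambda^{-5}$ at all these endpoints. Along a segment with unit direction $\zeta$, the function $\operatorname{Im}g$ is the restriction to real $t$ of the entire function
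$$\{g(x_0+t\zeta)-g(\bar x_0+t\bar\zeta)\}/(2i).$$
This function is bounded by $\Lambda^2$ for $|t|\le2$. Jensen's formula therefore shows that
$$\operatorname{Im}g\text{ has at most }C\lambda\text{ zeros on any unit segment of the grid.}\tag{S4}$$

By the ergodic theorem, a positive fraction of the integers $j$ satisfy $g(j)>\max\{g(j-1),g(j+1)\}$. Thus $g$ has at least $cD$ critical points in $[-D,D]$, with high probability.

The set $\{\operatorname{Im}g=0\}$ is a locally finite graph without leaves, and it contains $\mathbb R$. It has no cycles, by the maximum principle. At each real critical point, one of its branches enters the upper half-plane. Continue this branch as a simple path until it leaves the box. Since there are no cycles, these paths are disjoint and never return to $\mathbb R$.

By (S4), the paths together meet the grid at most $CDh\lambda/\eta$ times. At least half of them therefore meet it at most $\lambda^2/\eta=\Lambda/\lambda^2$ times. Keep only these paths. Each has diameter $O(\lambda^2)$, so it leaves the box through the top.

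On each retained path, mark the first intersection with each horizontal grid line in the layer $h-2/h\le\operatorname{Im}x\le h-1/h$. This produces at least $cD/(h\eta)$ distinct marked points.

We next discard the marked points where $|g'|<\lambda^{-10}\sigma$. Cover the layer by $O(D\lambda^{20})$ squares of side $\lambda^{-10}$. If a square contains such a point, (S3) gives $|g'|\le2\lambda^{-7}\sigma$ at its center. By (S2), this has probability $O(\lambda^{-14})$. With high probability there are at most $D\lambda^7$ such squares. By (S4), each contains $O(\lambda^{-9}/\eta)$ marked points. We thus discard $O(D\lambda^{-2}/\eta)$ points, a vanishing fraction.

For a remaining point $p$, put $r_p=a/|g'(p)|$. Then $\eta\le r_p\le r_*:=\lambda^{13}\eta$. By (S4), at most $C\lambda^{14}$ marked points lie within $5r_*$ of $p$. We can therefore select a $5r_*$-separated set $\mathcal P$ of $\lceil\Lambda^2\lambda^{-20}\rceil$ remaining points. This set depends only on $g$. Since $g(p)$ is real, (S3) gives
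$$|\operatorname{Im}g(x)|\le1.1\,a\,|x-p|/r_p\qquad\text{on }B(p,8r_p),\quad p\in\mathcal P.\tag{S5}$$

**Step 2: continuation along the paths.** Put $F=\tilde W_3-W_3$ and $u(x)=F(x,f_2(x))$, so that $u(x_i)=0$. On the set
$$\mathcal U=\{|x|\le\Lambda,\ |\operatorname{Im}x|\le h,\ |\operatorname{Im}g(x)|\le9a\},$$
(4) gives $|f_2|\le\Lambda^Cn^{0.09}$, and hence $|u|\le e^{n^{1/4}}$.

Call $u$ *$m$-small* on a set if $|u|\le e^{n^{1/4}-m}$ there. Suppose that $B(p,8r)\subset\mathcal U$ and that $u$ is $m$-small on $B(p,r)$. By the three-circles theorem, $u$ is then $m/3$-small on $B(p,4r)$.

Dividing $u$ by its $n$ Blaschke factors in $B(0,8w)$ shows that it is $n$-small on $B(0,w)$. We reach any $p\in\mathcal P$ in three stages.

1. Move along the real axis to the start of the path through $p$, using $O(D)$ discs of radius $w$. Their eightfold enlargements lie in $\mathcal U$, because $|g|\le C\lambda$ on them.
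2. Follow the path to $p$, using discs of radius $\eta$ centered at its successive grid intersections. There are $O(\Lambda/\lambda^2)$ centers, and consecutive ones are within $2\eta$. On the enlarged discs, (S3) gives $|\operatorname{Im}g|\le8\eta\lambda^2\sigma\le a$.
3. Enlarge the last disc to radius $2r_p$ in $O(\log\lambda)$ steps, using (S5).

There are $o(\Lambda)$ steps in all, so $u$ is $n^{1-o(1)}$-small at the end. Thus
$$|u|\le e^{-\sqrt n}\qquad\text{on }B(p,2r_p),\quad p\in\mathcal P.\tag{S6}$$

**Step 3: solutions of $f_2=y$.** Condition on $g$, which is independent of $W_2$. Fix $p\in\mathcal P$ and an integer $y$ with $|y|\le e^{a^2/10}=n^{1/9000}$. Let $M(r)$ be the mean of $\log|f_2-y|$ on the circle $|x-p|=r$.

The variable $\operatorname{Re}f_2(x)$ is Gaussian with standard deviation at least $ce^{(\operatorname{Im}g(x))^2}$. Hence
$$\mathbb E|f_2(x)-y|^{-1/2}\le Ce^{-(\operatorname{Im}g(x))^2/2}.$$
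By Parseval's identity, the mean of $(\operatorname{Im}g)^2$ on $|x-p|=r_p$ is at least $a^2/2$. Jensen's inequality now gives $\mathbb E\exp\{a^2/4-M(r_p)/2\}\le C$, so
$$\mathbb P\{M(r_p)<a^2/4\}\le Ce^{-a^2/8}.$$
By a union bound, with high probability $M(r_p)\ge a^2/4$ for all $p$ and $y$.

On the other hand, (4) and (S5) give $M(r_p/4)\le a^2/8$. By Jensen's formula, $f_2-y$ has at least $a^2/(8\log4)\ge c\Lambda$ zeros in each $B(p,r_p)$. From all these discs, choose $N=\lceil\Lambda^3\lambda^{-21}\rceil$ zeros $\zeta_j$, counted with multiplicity.

**Step 4: interpolation in $x$.** The function $F(\cdot,y)-u$ is an entire multiple of $f_2-y$. Thus $F(\cdot,y)$ and $u$ have the same Hermite interpolation polynomial $P$ at the $\zeta_j$. With $q(x)=\prod_j(x-\zeta_j)$, this polynomial is
$$P(x)=\frac1{2\pi i}\sum_{p\in\mathcal P}\oint_{|\zeta-p|=2r_p}\frac{q(\zeta)-q(x)}{(\zeta-x)\,q(\zeta)}\,u(\zeta)\,d\zeta.$$
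The contours are at distance at least $\eta$ from all nodes. By (S6), $|P(x)|\le\Lambda^{CN}e^{-\sqrt n}\le e^{-n^{1/3}}$ for $|x|\le\Lambda^2$.

On the circle $|x|=\sqrt N$, (4) gives $|F(x,y)-P(x)|\le ne^N$. Apply the maximum principle to $(F(\cdot,y)-P)/q$. Since $|\zeta_j|\le\Lambda\le\sqrt N/20$, we obtain, for $|x|\le\sqrt N/20$,
$$|F(x,y)-P(x)|\le ne^N(2/19)^N\le ne^{-N}.$$
Finally, $X\le\sqrt N/20$ and $ne^{-N}+e^{-n^{1/3}}\le e^{-\Lambda^2}$ for large $n$. ∎

## S2 Proofs of the Lower Bounds

We allow complex-valued elements of $\mathcal N$, since taking real parts on $\mathbb R^2$ does not increase the norm. By Plancherel's theorem, $\mathcal N$ consists of the entire functions for which
$$\|G\|_{\mathcal N}^2=c\int_{\mathbb R^2}|\hat G(\omega)|^2e^{|\omega|^2/2}\,d\omega=c'\int_{\mathbb C^2}|G(z)|^2e^{-2|\operatorname{Im}z|^2}\tag{S7}$$
is finite. It is the tensor square of the corresponding univariate space $\mathcal N_1$. We use two published results.

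**(H)** Let $\varphi$ be subharmonic on $\mathbb C$, with $\Delta\varphi\ge c_0>0$ in the sense of distributions. If $\int|h|^2e^{-\varphi}<\infty$, then $\bar\partial v=h$ has a solution with
$$\int|v|^2e^{-\varphi}\le Cc_0^{-1}\int|h|^2e^{-\varphi},$$
where $C$ is absolute. See Hörmander (1990, Lemma 4.4.1). Nonsmooth weights follow by the regularization in the proof of his Theorem 4.4.2.

**(O)** Let $\Phi$ be plurisubharmonic on $\mathbb C^2$, and let $\varepsilon>0$. Every entire $u$ for which the right side below is finite has an entire extension $G$, with $G(x,0)=u(x)$ and
$$\int_{\mathbb C^2}\frac{|G(x,y)|^2e^{-\Phi(x,y)}}{(1+|y|^2)^{1+\varepsilon}}\le C_\varepsilon\int_{\mathbb C}|u(x)|^2e^{-\Phi(x,0)}.$$
The constant depends only on $\varepsilon$ (Ohsawa, 1988).

### S2.1 Proof of Lemma 4

Up to a constant factor, $\Xi_\nu=\int b_{p,q}\,d\mathcal W(p,q)$, where $\mathcal W$ is white noise on $\mathbb R^2$ and
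$$b_{p,q}(x,y)=b(x-p)\,b(y-q),\qquad b(x)=e^{-x^2/(1+2\nu)}.$$

**Part (a).** Here $\rho<1$. Put $H_0=\sqrt{3\Lambda/\rho}$ and $R=4H_0\Lambda\asymp\Lambda^{3/2}$. Split the integral as $\Xi_{\rm near}+\Xi_{\rm far}$, according to whether $|p|\le KR$. The constant $K$ is chosen below.

**Step 1: the near part.** Let $\Pi$ be the orthogonal projection of $\mathcal N$ onto the closed span of the kernel sections at points of the graph. Thus $\|\Pi G\|_{\mathcal N}$ is the least norm of a function that agrees with $G$ on the graph.

Write $b(\cdot-p)=u_1+u_2$, where $u_1$ contains exactly the frequencies with $e^{\kappa_c\omega^2}\le|q|$. On the graph we have $\{f_1(x)-(y-q)\}/q=1$ for $q\ne0$. Hence $b_{p,q}$ agrees there with
$$u_2(x)\,b(y-q)+q^{-1}f_1(x)u_1(x)\,b(y-q)-q^{-1}u_1(x)\,(y-q)b(y-q).\tag{S8}$$
The spectral measure of $f_1-\alpha_1$ is $\tau_1^2$ times the law of $\xi\sim N(0,\rho)$, and
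$$\mathbb Ee^{(\omega+\xi)^2/2}=(1-\rho)^{-1/2}e^{\omega^2/2}e^{2\kappa_c\omega^2}.$$
Multiplication by $f_1-\alpha_1$ convolves the expected energy spectrum with this measure. Therefore
$$\mathbb E\|f_1u_1\|_{\mathcal N_1}^2\le C\int|\hat u_1(\omega)|^2e^{\omega^2/2}e^{2\kappa_c\omega^2}\,d\omega.$$
Since $|\hat b(\omega)|^2e^{\omega^2/2}=Ce^{-\nu\omega^2}$, (S8) yields
$$\mathbb E\|\Pi b_{p,q}\|_{\mathcal N}^2\le C\int e^{-\nu\omega^2}\min\{1,q^{-2}e^{2\kappa_c\omega^2}\}\,d\omega.$$
The integral of the right side over $q$ is $C\int e^{-(\nu-\kappa_c)\omega^2}d\omega$, which is finite because $\nu>\kappa_c$.

Consequently the $\mathcal N$-valued integral $\int_{|p|\le KR}\Pi b_{p,q}\,d\mathcal W$ exists and has expected squared norm at most $CKR$. It agrees with $\Xi_{\rm near}$ on the whole graph. Hence
$$\mathbb E\sup_{\mathcal Z}\|\Xi_{\rm near}\|_{\mathcal Z}^2\le CKR.\tag{S9}$$

**Step 2: a weight with poles at the design points.** Define
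$$\mathcal B=\{|\operatorname{Re}x|\le R,\ H_0\le|\operatorname{Im}x|\le H_0+1,\ |f_1'(x)|\le n\}.$$
By (S2), its expected area is at most $CRn^{-4}$. Let $E_n$ be the event that $\mathcal B$ has area at most $n^{-3}$ and $A_1\le\Lambda$. Then $\mathbb P(E_n)\to1$. We work on $E_n$.

Choose $\varepsilon\in(0,1)$ with $c_*:=2-2\rho(1+\varepsilon)>0$. Put
$$\Phi(x,y)=\big[c_*(\operatorname{Im}x)^2-6\log(M+|x|^2)\big]+\big[2(\operatorname{Im}y)^2-2\log(M+|y|^2)\big].$$
For a large constant $M$, each bracket has Laplacian at least $c_*$. Thus $\Phi$ is plurisubharmonic, and $\varphi(x)=\Phi(x,f_1(x))$ satisfies $\Delta\varphi\ge c_*(1+|f_1'|^2)$.

Let $\mathcal Z$ lie over at most $n$ distinct inputs $x_i$. Put $G_H(x)=\log|\tanh(\pi x/4H)|$ for $|\operatorname{Im}x|<H$, and $G_H=0$ elsewhere. Its Laplacian is a mass $2\pi$ at zero, minus a measure on the lines $\operatorname{Im}x=\pm H$. That measure has linear density $(\pi/2H)/\cosh(\pi\operatorname{Re}x/2H)$. Define
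$$V_0(x)=2\sum_i\int_{H_0}^{H_0+1}G_H(x-x_i)\,dH,\qquad V_1(x)=\frac n{4\pi}\int_{\zeta\in\mathcal B}\log\frac{|x-\zeta|^2}{1+|x-\zeta|^2}.$$
Both functions are nonpositive, and they have the following properties.

- We have $\Delta V_0\ge-m$, where $0\le m\le n$. The function $m$ is supported on $H_0\le|\operatorname{Im}x|\le H_0+1$, and $m\le1/n$ for $|\operatorname{Re}x|\ge R$. Also $V_0\ge-1$ for $|x|\ge2R$.
- We have $\Delta V_1\ge n1_{\mathcal B}-n^{-2}$. Also $V_1\ge-Cn^{-1/2}$, by the Cauchy–Schwarz inequality.

Wherever $m>1/n$, either $x\in\mathcal B$ or $|f_1'|>n$. Hence $V=V_0+V_1$ satisfies $\Delta(\varphi+V)\ge c_*/2$.

**Step 3: the far part.** Put $u(x)=\Xi_{\rm far}(x,f_1(x))$. Take a smooth cutoff $0\le\chi\le1$, with bounded gradient, that equals one on $B(0,2R)$ and vanishes outside $B(0,3R)$. Use (H) with the weight $\varphi+V$ to solve $\bar\partial v=u\,\bar\partial\chi$.

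Near $x_i$, the function $v$ is holomorphic and $e^{-V}$ is not integrable. Thus $v(x_i)=0$. The entire function $u^*=\chi u-v$ therefore agrees with $u$ at every $x_i$. Since $V\le0$ everywhere and $V\ge-2$ on the support of $\bar\partial\chi$,
$$\int_{\mathbb C}|u^*|^2e^{-\varphi}\le CJ,\qquad J:=\int_{B(0,3R)}|u|^2e^{-\varphi}.$$

Apply (O) in the coordinates $(x,y-f_1(x))$, which preserve volume. We obtain an entire $G$ with $G(x,f_1(x))=u^*(x)$. By (4),
$$e^{-2(\operatorname{Im}x)^2-2(\operatorname{Im}y)^2}\le C\Lambda^4e^{-\Phi(x,y)}\big(1+|y-f_1(x)|^2\big)^{-1-\varepsilon}.$$
So (S7) gives $\|\Xi_{\rm far}\|_{\mathcal Z}^2\le\|G\|_{\mathcal N}^2\le C\Lambda^4J$. The right side does not depend on $\mathcal Z$.

For $K\ge6$ and $|x|\le3R$, the white noise isometry gives
$$\mathbb E|\Xi_{\rm far}(x,y)|^2\le e^{(C-cK^2)R^2}e^{2(\operatorname{Im}y)^2}.$$
The last factor cancels against $e^{-\varphi}$, and the remaining factors of $e^{-\varphi}$ are at most $e^{CR^2}$ by (4). For a large constant $K$, we get $\Lambda^4\mathbb E[1_{E_n}J]\le1$. Together with (S9), this proves (a).

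**Part (b).** Now split according to whether $|(p,q)|\le Kr$. The near part belongs to $\mathcal N$, with expected squared norm at most $CK^2r^2$.

Put $F(z)=e^{z\cdot z/2}\Xi_{\rm far}(z)$, and let $S$ be the supremum of $|F|$ on the complex ball $|z|\le3r$. The isometry and the mean value inequality give $\mathbb ES^2\le e^{(C-cK^2)r^2}$ for $K\ge8$.

For nodes $z_0,\dots,z_{m-1}$ with $m\le r^2$, take the Kergin polynomial
$$P(z)=\sum_{k<m}\int D^kF\Big(\sum_{j\le k}s_jz_j\Big)[z-z_0,\dots,z-z_{k-1}]\,ds.$$
The $k$th integral is over the standard simplex, of volume $1/k!$. This polynomial interpolates $F$ at the nodes (Micchelli, 1980). Cauchy's estimates on polydiscs of radius $r$ give
$$|P(z)|\le S\sum_{k<m}\{2(1+|z|/r)\}^k\le S\,4^{r^2}e^{r|z|}.$$
The function $e^{-z\cdot z/2}P$ interpolates $\Xi_{\rm far}$. By (S7), its squared norm is $c'\int|P|^2e^{-|z|^2}\le S^2e^{Cr^2}$. Taking $K$ large proves (b). ∎

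### S2.2 Proof of Theorems 1 and 4

For Theorem 1, put $\mathcal F=\{3\}$ and $n'=0$, and let $\beta$ vary in $I$.

For Theorem 4, put $\mathcal F=\{3,4\}$, and let $\beta$ vary in a short interval about its given value. Choose $\theta_t$ and $\delta$ as smooth functions of $\beta$ that keep $\beta\log\psi_{34}$ and $\delta\log\psi_{34}$ constant.

In both cases, the joint law of $(W_l)_{l\in\mathcal F}$ does not depend on $\beta$, and $\inf\kappa_{23}>\kappa_c$.

**Step 1: a change of $\beta$ as a change of mean.** The matrix $\mathbf R_\beta(\omega)$ in (2) is the Schur product of two matrices. The first, $(\psi_{lk}^{-\delta})$, is a strictly positive definite inverse multiquadric matrix. The second is a correlation matrix, because $(1+t^2/\theta_t)^\beta-1$ is a variogram. Hence $\mathbf R_\beta(\omega)\succeq c_0\mathbf I$ uniformly, for some $c_0\in(0,1]$.

Choose $\nu_2>\kappa_c$ and $\nu'>0$ with
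$$\nu_2+\nu'<\inf\kappa_{23},\qquad2\nu'<\inf\min_{l\ne k}\kappa_{lk}.$$
Put $\nu_l=\nu'$ for $l\ge5$. For $M\ge1$, define a diagonal matrix $\mathbf D(\omega)$ by
$$D_l=1\quad(l\in\mathcal F),\qquad D_l=\sqrt{1-c_0/2}\,\min\{1,Me^{-\nu_l|\omega|^2/2}\}\quad(l\notin\mathcal F).$$
Let $\mathbf Q_\beta=\mathbf I+\mathbf D^{-1}(\mathbf R_\beta-\mathbf I)\mathbf D^{-1}$.

Since $\kappa_{2l}\ge\kappa_{23}$ for $l\ge3$, the off-diagonal entries of $\mathbf Q_\beta$ and their $\beta$-derivatives are $O(e^{-c|\omega|^2})$, uniformly in $M$. Thus $\mathbf Q_\beta\succeq\mathbf I/2$ outside a fixed ball. Choose $M$ so that every minimum above equals one on this ball. There $\mathbf D\mathbf Q_\beta\mathbf D=\mathbf R_\beta-(\mathbf I-\mathbf D^2)\succeq c_0\mathbf I/2$.

The matrices $\mathbf Q_\beta$ are therefore uniformly bounded and uniformly positive definite. Let $\mathbf C_\beta$ be the Cholesky factor, with the levels in $\mathcal F$ ordered first. It is Lipschitz in $\beta$, uniformly in $\omega$, and its rows in $\mathcal F$ do not depend on $\beta$.

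We can now realize the fields as
$$(W_2,\dots,W_L)^T=\alpha\mathbf 1+\tau\mathbf D\mathbf C_\beta\mathbf Z+\tau(\mathbf I-\mathbf D^2)^{1/2}\mathbf Z'.$$
The matrices act as Fourier multipliers. The components of $\mathbf Z$ and $\mathbf Z'$ are independent centered fields with covariance $e^{-|z-z'|^2/2}$.

Reveal $f_1$ and $\mathbf Z$ to the experimenter. Their law does not depend on $\beta$, and they determine $W_l$ for $l\in\mathcal F$. The other $W_l$ are conditionally independent. Their conditional covariances do not depend on $\beta$, and they dominate $ce^{-|z-z'|^2/2}$ as kernels.

Changing $\beta$ to $\beta'$ shifts the conditional mean of $W_l$ by a centered stationary Gaussian field $\Delta_l$. This field is independent of $f_1$, and its spectral density is at most
$$C|\beta-\beta'|^2e^{-(1/2+\nu_l)|\omega|^2}.$$
Adding an independent centered field to $\Delta_l$ gives a copy of $C|\beta-\beta'|\,\Xi_{\nu_l}$. By Jensen's inequality, the bounds of Lemma 4 hold for $\Delta_l$ with the extra factor $C|\beta-\beta'|^2$.

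**Step 2: the sequential experiment.** Let a run at $(l,x)$ reveal $f_2(x),\dots,f_l(x)$, in this order. Each field is then evaluated at a location determined by the past. At most $n$ locations are used at level 2, all on the graph of $f_1$. At most $n'$ are used at each level $l\ge5$.

Stop the experiment if a location falls outside the disc of radius $r=\sqrt{n'+\Lambda}$. By (4) and induction, each $\sup_\Omega|f_l|$ is bounded in probability. Stopping therefore has probability $o(1)$.

Condition on $f_1$, $\mathbf Z$ and the experimenter's randomness. Given the past, a new value of $W_l$ with $l\notin\mathcal F$ is Gaussian, with the same variance under $\beta$ and $\beta'$. The two means differ by the kriging residual of $\Delta_l$ at the new location.

Let $\mathcal Z_l$ be the final set of distinct locations at level $l$. Let $\mathbf K_l$ be the matrix of the conditional covariance kernel from Step 1 on this set. By Cholesky factorization, the squared standardized residuals sum along every path to
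$$\Delta_l(\mathcal Z_l)^T\mathbf K_l^{-1}\Delta_l(\mathcal Z_l)\le C\|\Delta_l\|_{\mathcal Z_l}^2.$$
The chain rule thus bounds the conditional Kullback–Leibler divergence by $C\sum_{l\notin\mathcal F}\sup_{\mathcal Z_l}\|\Delta_l\|_{\mathcal Z_l}^2$.

Apply Lemma 4(a) to level 2 and Lemma 4(b) to the levels $l\ge5$. Pinsker's inequality on $E_n$ gives
$$\mathrm{TV}(\mathbb P_\beta,\mathbb P_{\beta'})\le C|\beta-\beta'|\,(\Lambda^{3/2}+n')^{1/2}+o(1).$$
Take $|\beta-\beta'|=2c(\Lambda^{3/2}+n')^{-1/2}$, with $c$ so small that the right side is at most $1/3$. The events $|\hat\beta-\beta|<|\beta-\beta'|/2$ and $|\hat\beta-\beta'|<|\beta-\beta'|/2$ are disjoint. The two error probabilities therefore sum to at least $2/3$. ∎

## S3 Proofs of the Upper Bounds

Put $\gamma=\psi^{-\beta}$. The map $\beta\mapsto e^{-\gamma/2}$ on $[0,1]$ has a Lipschitz inverse. It suffices to estimate $e^{-\gamma/2}$, because we can project the estimate onto the range of this map and invert.

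### S3.1 Proof of Theorem 2

For $j=0,1$, define
$$S_j=\sum_{x=1}^{X-1}\{f_2(x)-\alpha\}\{W_3(x+j,0)-\alpha\}.$$
Conditionally on $f_1$, all the factors are jointly Gaussian, and (1) gives
$$\mathbb E[S_j\mid f_1]=e^{-\gamma j^2/2}\,\tau^2\psi^{-(\beta+\delta)}\sum_{x=1}^{X-1}e^{-\gamma f_1(x)^2/2}.$$
Since $\gamma\le1$, the ergodic theorem shows that the last sum is at least $cX$ with high probability.

The conditional covariance of two factors with indices $x$ and $x'$ is at most $Ce^{-c(x-x')^2}$. Isserlis' formula gives $\operatorname{Var}(S_j\mid f_1)\le CX$. Hence, uniformly in $\beta$,
$$S_1/S_0=e^{-\gamma/2}+O_{\mathbb P}(X^{-1/2}).$$
By Lemmas 2 and 3, replacing $f_2$ and $W_3$ by $\tilde f_2$ and $\tilde W_3$ changes $S_j$ by $o_{\mathbb P}(1)$. The resulting ratio is a function of the data. Since $X^{-1/2}=o(\Lambda^{-3/4}\lambda^6)$, the theorem follows. ∎

### S3.2 Proof of Theorem 3

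Let $\bar\kappa=\psi^{\bar\beta}-1<\kappa_c$. We have
$$\sup_{k>1}\{\rho k^2-(k-1)^2\}=4\kappa_c>\rho,$$
including when $\kappa_c=\infty$. We can therefore fix $\mu$ and $k>1$ with
$$\max\{\rho,4\bar\kappa\}<\mu<\rho k^2-(k-1)^2.\tag{S10}$$
We will choose a small $\varepsilon$, then a large $K$, and then a small $c_2$. Constants hidden in $O(\varepsilon)$ do not depend on these choices. Put
$$v=c_2\sqrt\Lambda,\qquad Y=\lceil e^{\mu v^2}\rceil,\qquad\phi(x)=\exp(2ivx-\varepsilon x^2+v^2).$$
Let $Q$ be the rectangle $|\operatorname{Re}x|\le Kv$, $v\le\operatorname{Im}x\le kv$.

**Step 1: a functional determined by the graph.** For integers $y\in[Y,2Y]$, define the linear functionals
$$T(u)=\int_{\mathbb R}u\phi\,dx,\qquad T_y(u)=\oint_{\partial Q}u(x)\phi(x)\frac{y}{y-f_1(x)}\,dx,$$
with $\partial Q$ oriented counterclockwise. For such a functional $S$, write
$$\hat S(\omega)=S(e^{i\omega\cdot}),\qquad\|S\|^2=(2\pi)^{-1/2}\int|\hat S(\omega)|^2e^{-\omega^2/2}\,d\omega.$$
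Evaluation at $\xi+is$ has norm $e^{s^2}$, and
$$|\phi(\xi+is)|\,e^{s^2}=\exp\{(s-v)^2+\varepsilon s^2-\varepsilon\xi^2\}.\tag{S11}$$

With high probability, the following bounds hold.

- On the bottom side of $Q$, $|f_1|\le e^{(\rho+\varepsilon)v^2}$. This follows from (4).
- On the top side, $|f_1|\ge e^{(\rho k^2-\varepsilon)v^2}$. Indeed, (4) and Cauchy's estimate give $|f_1'|\le\Lambda^Ce^{\rho k^2v^2}$ there. Apply (S2) on a net of $\Lambda^Ce^{\varepsilon v^2}$ points, each with failure probability $O(e^{-2\varepsilon v^2})$.
- On the vertical sides, $|f_1-y|\ge r:=e^{-(2\rho k^2+\mu+1)v^2}$ for all our $y$. Here $|f_1'|\le M:=e^{2\rho k^2v^2}$. Applying (S2) on a net of spacing $r/M$ gives total failure probability $O(vMYr)=o(1)$.

Shift the contour of $T$ to the line $\operatorname{Im}x=v$, and bound $T_y-T$ using (S11). On the bottom side, the two integrands differ by $u\phi f_1/(y-f_1)$. The bottom and top sides therefore contribute at most
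$$e^{(\rho-\mu+O(\varepsilon))v^2}\qquad\text{and}\qquad e^{((k-1)^2+\mu-\rho k^2+O(\varepsilon))v^2}$$
to the norm. For large $K$, the factor $e^{-\varepsilon\xi^2}$ makes the contribution of the vertical sides and the tails of $T$ at most $e^{-v^2}$. By (S10),
$$\|T_y-T\|\le e^{-c_3v^2},\tag{S12}$$
where $c_3>0$ can be taken independent of all sufficiently small $\varepsilon$.

**Step 2: correlation between the levels.** Condition on an $f_1$ satisfying (S12). Put
$$U_y=T_y\{W_2(\cdot,y)-\alpha\},\qquad V_y=T\{W_3(\cdot,y)-\alpha\},\qquad R_j=\sum_{y=Y}^{2Y}U_y\overline{V_{y+j}}\quad(j=0,1).$$
For a fixed pair of levels, the covariance (1) factors in $x$ and $y$. Thus $\mathbb E\,U_y\overline{V_{y+j}}=e^{-\gamma j^2/2}q_y$, where
$$q_y=c_\beta\int\hat T_y(\omega)\overline{\hat T(\omega)}\,e^{-(1+\kappa)\omega^2/2}\,d\omega,\qquad c_\beta\asymp1.$$

We have $\hat T(\omega)=\sqrt{\pi/\varepsilon}\,\exp\{v^2-(\omega+2v)^2/(4\varepsilon)\}$. A Gaussian integral gives, uniformly for $0\le s\le2\bar\kappa$ and for large $n$,
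$$J(s):=\int|\hat T(\omega)|^2e^{-(1+s)\omega^2/2}\,d\omega=e^{(-2s+O(\varepsilon))v^2}.$$
By the Cauchy–Schwarz inequality and (S12),
$$|q_y-c_\beta J(\kappa)|\le Ce^{-c_3v^2}J(2\kappa)^{1/2}=o(J(\kappa)),$$
provided $\varepsilon$ is small. Hence $\operatorname{Re}\sum_yq_y\ge Ye^{(-2\bar\kappa+O(\varepsilon))v^2}$.

The second moments of $U_y$ and $V_y$ are at most $C\{J(0)+1\}=e^{O(\varepsilon)v^2}$. By the same factorization, every covariance between these variables at indices $y$ and $y'$, with or without conjugation, is at most $e^{O(\varepsilon)v^2}e^{-\gamma(y-y')^2/2}$ in modulus. Isserlis' formula gives $\operatorname{Var}R_j\le Ye^{O(\varepsilon)v^2}$. It follows that
$$R_1/R_0=e^{-\gamma/2}+O_{\mathbb P}\big(e^{(2\bar\kappa-\mu/2+O(\varepsilon))v^2}\big).$$
By (S10), the exponent is negative for small $\varepsilon$. Since $v^2=c_2^2\log n$, the error is $O_{\mathbb P}(n^{-c})$.

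**Step 3: evaluation from the data.** The quotient $\{W_2(x,y)-f_2(x)\}/\{y-f_1(x)\}$ is entire in $x$. By Cauchy's theorem,
$$U_y=\oint_{\partial Q}\{f_2(x)-\alpha\}\,\phi(x)\,\frac{y}{y-f_1(x)}\,dx.$$
Choose $c_2$ so small that $Q$ lies in the rectangle of Lemma 2 and $2Y+1\le n^{1/9000}$.

All the factors in this integral, including $1/(y-f_1)$, are at most $n^C$ in modulus, except possibly $f_2-\alpha$. That factor is at most $2e^{n^{1/4}}$, by Section S1.2. Substituting $\tilde f_1$ and $\tilde f_2$ therefore changes $U_y$ by at most $n^Ce^{n^{1/4}-\sqrt n}$.

By Lemma 3 and (4), the integral $\int_{-X}^X\{\tilde W_3(x,y)-\alpha\}\phi(x)\,dx$ differs from $V_y$ by at most $n^Ce^{-\Lambda^2}$.

These substitutions turn $R_1/R_0$ into a function of the data. With high probability, they change it by less than any fixed power of $1/n$. Decreasing $c$ completes the proof. ∎
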